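# The Price of Discovery in Generative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative bandit agent optimizes a reward over the support of a data distribution rather than over a list of known actions. With linear rewards in intrinsic dimension $m$, it can guarantee regret $\widetilde O(m\sqrt T)$ against the best valid action. An agent that only screens a dataset of $n$ samples can guarantee $O(\sqrt{mT\log(nT)})$ against the best of those. We ask whether one agent can hold both guarantees. For polynomial $n$, known general methods keep the second and degrade the first to $\widetilde O(m^{3/2}\sqrt T)$. We show that the answer is governed by the largest ratio $\kappa$ between the data density and the uniform density on the convex hull of the support. Given an exact generative model and a budget $B\gtrsim\sqrt{mT\log(nT)}$ for the regret against the dataset, the minimax regret against the support is
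$$\widetilde\Theta\Big(\min\Big\{T,\ m\sqrt T+\min\{\log\kappa,m\}^2\,T/B\Big\}\Big).$$
For polynomial $n$, discovery is therefore free on supports of every shape until $\log\kappa$ reaches $m^{3/4}$, and this exponent is sharp. When $\kappa$ is polynomial, one policy attains the finite-action rate, up to logarithmic factors, for all dataset sizes at once.

## 1 Introduction

A laboratory with a dataset of valid molecules can spend its experiments in two ways. It can *screen* the dataset, which is a bandit problem with finitely many actions. Or it can try to *discover* a better molecule elsewhere. Anonymous (n.d.) formalize the second option as a *generative bandit*, whose action set is the support $\Omega$ of the data distribution, called the data manifold. Their algorithm DiffPS has Bayesian regret $\widetilde O(m\sqrt T)$, plus a term for the error of the generative model.

The setting is meant to unite the advantages of finite and continuous action sets. One advantage of a finite set is left unexamined: screening approaches the best known action about $\sqrt{m/\log n}$ times faster than an $m\sqrt T$ bound promises. If the dataset already contains an excellent action, searching for a better one may waste that factor. This leads to the following question:

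*How much regret against the dataset must an agent accept in order to compete with the whole data manifold?*

Existing methods balance the two goals at an exchange rate set by the dimension. Regret $B$ against the dataset buys regret $\widetilde O(m^2T/B)$ against the manifold (Bubeck et al., 2012; Marinov & Zimmert, 2021). Better rates are known for balls and ellipsoids (Cutkosky et al., 2022). None of these results uses the fact that the dataset is *sampled from* the distribution that defines the action set.

We show that this fact changes the exchange rate. Samples that match or beat the dataset cost nothing to play when regret is measured against the dataset. They also spread out in all but about $\log(\kappa nT)$ directions, where $\kappa$ measures the concentration of the data. Only the remaining directions need paid exploration, at a cost quadratic in their number.

Our contributions are the following:

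- The *dataset regret* of a generative bandit policy, and the concentration parameter $\kappa$ that controls its conflict with discovery (Sec. 3).
- ScreenProbe, an algorithm that plays only valid actions and meets a prescribed regret target at several dataset sizes and on the manifold (Sec. 4, Theorem 5.1).
- Regret $\widetilde O(\sqrt{mT\log(\kappa nT)})$ for all $n$ simultaneously, together with $\widetilde O(m\sqrt T)$ on the manifold, with no assumption on its shape (Corollary 5.2).
- The minimax trade-off between the two regrets for every $\kappa$, up to logarithmic factors (Theorem 5.3).

## 2 Background and Notation

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log m$ and $\log T$, but never $\log n$ or $\log\kappa$. The constants $C,C',C_i,c_i$ are absolute. Throughout, $m\ge2$, $T\ge\max\{m,3\}$, and
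$$\Lambda:=\log^2(1+m)\sqrt{\log T}.$$

### 2.1 Experimental design

An *allocation* on a compact set $W\subset\mathbb R^m$ is a finitely supported probability measure $\rho$ on $W$. We put $M(\rho):=\sum_x\rho(x)xx^\top$. The Gram matrix of a multiset $Z$ is $\sum_{x\in Z}xx^\top$.

**Fact 1** (Kiefer & Wolfowitz, 1960). *Some allocation $\rho$ on $W$ satisfies $xx^\top\preceq mM(\rho)$ for all $x\in W$.*

**Fact 2** (Batson et al., 2012). *For finitely many $u_s\in\mathbb R^d$ there are weights $\alpha_s\ge0$, at most $4d$ of them nonzero, with $\sum u_su_s^\top\preceq\sum\alpha_su_su_s^\top\preceq9\sum u_su_s^\top$.*

Apply Fact 2 to the vectors $\sqrt{\rho(x)}\,(x,1)$. The last coordinate gives $\sum\alpha_x\rho(x)\le9$. For $N>0$, taking $\lceil N\alpha_x\rho(x)\rceil$ copies of each $x$ yields a multiset of size at most $9N+8m$ whose Gram matrix dominates $NM(\rho)$. We call it a *rounding* of $N\rho$.

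### 2.2 Log-concave measures

A random vector is *isotropic* if it has mean zero and identity covariance.

**Fact 3** (slicing theorem; Klartag & Lehec, 2025). *There is an absolute constant $L$ such that every isotropic log-concave density on $\mathbb R^s$ is at most $L^s$.*

**Fact 4** (Milman, 2015, Theorem 1.2). *Let $Y$ be isotropic and log-concave in $\mathbb R^m$, and put $\|u\|_{(q)}:=(\mathbb E|u^\top Y|^q)^{1/q}$. For $1\le q\le m$,*
$$\mathbb E\|G\|_{(q)}\le C_1\sqrt{mq}\,\log^2(1+m).$$

## 3 Problem Setting: Competing with the Dataset and the Manifold

### 3.1 Interaction process

The data distribution $P$ has closed support $\Omega$, which lies in the unit ball and spans $\mathbb R^m$. The dataset $\mathcal D_n=\{X_1,\dots,X_n\}$ consists of the first $n$ terms of an i.i.d. sequence from $P$. The reward is $r(x)=\theta^\top x$, with $\theta$ unknown and $|\theta|\le1$.

In round $t$ the agent picks $x_t$ in the unit ball and observes $r(x_t)$ plus independent $\mathcal N(0,1)$ noise. It also pays the misgeneration penalty $c(x_t):=\operatorname{dist}(x_t,\Omega)$.

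We assume an *exact generative model*: the agent knows $P$ and can extend the sequence $X_1,X_2,\dots$ at will. This separates the cost of exploration from the cost of learning $P$. Our lower bound applies a fortiori to agents that only see samples.

The ambient dimension plays no role. In the subspace model of Anonymous (n.d.), projecting an action onto the span of $\Omega$ preserves its reward and does not increase its penalty.

### 3.2 Optimality measures: dataset and manifold regret

**Definition 1** (Dataset and manifold regret). *For a policy $\pi$,*
$$\mathcal R_n(\pi):=\sup_{|\theta|\le1}\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal D_n}r-r(x_t)+c(x_t)\Big),$$
$$\mathcal R_\Omega(\pi):=\sup_{|\theta|\le1}\mathbb E\sum_{t=1}^T\Big(\max_{\Omega}r-r(x_t)+c(x_t)\Big).$$

The expectations include the dataset. We take the worst case over $\theta$ because, under a fixed prior, the two regrets differ by a constant that no policy affects.

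**Definition 2** (Data concentration). *Let $U$ be the uniform distribution on $K:=\operatorname{conv}\Omega$. The concentration $\kappa=\kappa(P)$ is the least number with $P\le\kappa U$. We set $\kappa=\infty$ if there is no such number or if $K$ has empty interior.*

Uniform data on a convex body have $\kappa=1$. Uniform data on a set filling a fraction $\phi$ of its convex hull have $\kappa=1/\phi$, even if the set is disconnected. Data on a curved set of dimension below $m$ have $\kappa=\infty$.

## 4 Screening and Probing with Generated Libraries

ScreenProbe works with levels $j=0,\dots,J$, where $1\le J\le1+\log_2m$. It receives dataset sizes $n_0\le\dots\le n_{J-1}$ and targets $b_0,\dots,b_J$, and aims for regret of order $b_j\sqrt T$ at level $j$.

Each level has a *benchmark* $A_j$ and a larger *library* $S_j$:
$$A_j=\mathcal D_{n_j},\quad S_j=\mathcal D_{n_jT^\beta}\quad(j<J),\qquad A_J=S_J=\Omega.$$
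Here $\beta$ is an absolute integer fixed in Lemma A.3. The values $v_j:=\max_{A_j}r$ are nondecreasing in $j$. We fix a basis $Z_\bullet\subset\Omega$ of $\mathbb R^m$, and put $\lambda_{ij}:=b_ib_{i+1}/b_j^2$ for $i<j$.

**Algorithm 1** ScreenProbe

1. Set $W_j\leftarrow S_j$ for all $j$, and set the *leader* $i\leftarrow0$.
2. For phases $k=1,2,\dots$, until $T$ rounds are used, repeat lines 3–7.
3. Put $N_k=2^{k-1}mJ$ and $\varepsilon_{j,k}=b_j/\sqrt{N_k}$.
4. For $j\ge i$, choose a multiset $Z_j$ from $W_j$, with $|Z_i|=36N_k$ and $|Z_j|\le9\lambda_{ij}N_k+8m$ for $j>i$. Whenever possible, choose them so that the joint Gram matrix $V$ of $Z_i,\dots,Z_J,Z_\bullet$ satisfies
$$\Pr\Big(\max_{x\in W_j}|x^\top V^{-1/2}G|>\varepsilon_{j,k}\Big)\le T^{-2}\quad\text{for all }j\ge i.\tag{1}$$
5. Play $Z_i$ first, then the other multisets and $Z_\bullet$. Let $\hat r$ be the least-squares estimate from this phase.
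6. For $j\ge i$, put $\hat v_j=\max_{A_j\cap W_j}\hat r$ and $W_j\leftarrow\{x\in W_j:\hat r(x)\ge\hat v_j-2\varepsilon_{j,k}\}$.
7. Set $i\leftarrow\arg\max_{j\ge i}(\hat v_j-15\varepsilon_{j,k})$.

**Screening.** Most rounds go to the leader's surviving library. Line 6 compares a library action with the best *benchmark* action, not with the best library action. Many generated actions that match or beat the benchmark therefore survive forever, and they provide free exploration.

**Probing.** The small multisets $Z_j$, $j>i$, explore the directions that screening misses. In the spirit of Lepski (1991), line 7 promotes a higher level only once its advantage covers its coarser accuracy.

## 5 Theoretical Guarantees: The Price of Discovery

Put
$$\ell_j:=\min\{m,\lceil\log(2\kappa n_jT)\rceil\}\quad(j<J),\qquad \ell_J:=m.$$
We will see that $\ell_j$ bounds the number of directions that screening at level $j$ can miss.

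**Theorem 5.1** (Attainable regret profiles). *There are absolute constants $C,C'\ge1$ such that the following holds for every $P$. Suppose that*

*(i) $b_{j+1}\ge2b_j$ for all $j<J$;*

*(ii) $b_0\ge C\sqrt{m\log(n_0T)}$, and $b_j\ge C\Lambda\sqrt{m\ell_j}$ for $j\ge1$;*

*(iii) $b_0b_1\ge C\ell_0^2\log T$.*

*Then ScreenProbe plays only actions in $\Omega$, and*
$$\mathcal R_{n_j}\le C'b_j\sqrt T\quad(j<J),\qquad \mathcal R_\Omega\le C'b_J\sqrt T.$$

The improvement lies in (iii), where earlier methods need $m^2$ in place of $\ell_0^2$ when $J=1$. The proof is in Appendices A and B.

**Corollary 5.2** (All dataset sizes at once). *For every $P$ there is a single policy with $\mathcal R_\Omega=O(\Lambda m\sqrt T)$ and*
$$\mathcal R_n=O\Big(\Lambda\sqrt{mT\log(\kappa nT)}\Big)\quad\text{for every }n\ge1.$$

For one dataset size, much more concentrated data can be tolerated, and we can determine how much. Define
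$$\mathcal R^*(\ell,B):=\sup_{P:\ \log\kappa(P)\le\ell}\ \ \inf_{\pi:\ \mathcal R_n(\pi)\le B}\ \mathcal R_\Omega(\pi).$$

**Theorem 5.3** (Price of discovery). *Let $T\ge m^2$, $n\le e^m$, $\ell\in[0,\infty]$ and $B\ge CC'\sqrt{mT\log(nT)}$. Then*
$$\mathcal R^*(\ell,B)=\widetilde\Theta\left(\min\left\{T,\ m\sqrt T+\frac{\min\{\ell,m\}^2\,T}{B}\right\}\right).$$

The proof is in Appendix C. We draw two consequences.

**A threshold at $m^{3/4}$.** The smallest allowed budget is, up to a constant, the usual guarantee of phased elimination on the dataset alone (Lattimore & Szepesvári, 2020, Chapter 22). Fix this budget, and let $T\ge m^3$ and $n\le T^{O(1)}$. Up to logarithmic factors:

| Bound $\ell$ on $\log\kappa$ | Minimax manifold regret |
|---|---|
| $\ell\le m^{3/4}$ | $m\sqrt T$ |
| $m^{3/4}\le\ell\le m$ | $\ell^2\sqrt{T/m}$ |
| $\ell\ge m$ | $m^{3/2}\sqrt T$ |

In the first row discovery is free, although the density may exceed the uniform one by a factor $\exp(m^{3/4})$.

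**The shape of the support never forces a price by itself.** The hard instances of Appendix C have convex support. If their data are replaced by uniform data on the same support, the actions and rewards are unchanged and the trade-off disappears.

## 6 Related Work

**Generative bandits.** The setting and the misgeneration penalty are due to Anonymous (n.d.), who also treat the error of a learned diffusion model. They use the in-dataset maximum as an approximate oracle, and do not bound regret against it. For a known compact action set, $O(m\sqrt T)$ regret is attainable without logarithms (Wang, 2026).

**Regret trade-offs.** Lattimore (2015) determined the cost of favoring some arms in a finite bandit. Marinov & Zimmert (2021) and Zhu & Nowak (2022) study nested policy classes and nested dimensions. The baseline $\widetilde O(m^2T/B)$ comes from exponential weights (Bubeck et al., 2012) with the prior split between the dataset and a net of $\Omega$, or from the hedging scheme of Marinov & Zimmert.

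The closest work is Cutkosky et al. (2022). On the Euclidean ball they obtain regret $\widetilde O(n^{2/3}\sqrt T)$ against $n$ arbitrary hints, while keeping $\widetilde O(m\sqrt T)$ overall. Their bound is better than ours for a few hints on the ball. Ours needs random hints, is logarithmic in their number, and covers every compact support.

**Quantile regret and smoothness.** With full information, one learner can compete with every quantile of a prior (Chaudhuri et al., 2009). Corollary 5.2 is a linear bandit counterpart. Bounded density ratios are the standard assumption of smoothed online learning (Haghtalab et al., 2021), where they constrain the adversary's inputs.

**Gaussian-width designs.** Allocations minimizing a Gaussian width appear in Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Chandak et al. (2026) combine them with offline data. Lemma A.1 bounds the value of such a design problem by a first-order argument modeled on that of Kiefer and Wolfowitz. To our knowledge the bound is new.

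**Estimating the optimal value.** On the ball, the optimal value is easier to estimate than the optimal action (Maiti et al., 2026). General action sets are studied in *Optimal-Value Estimation in Linear Bandits* (2026). Our lower bound rests on the hardness of testing the optimal value. We prove the form we need and do not claim that hardness as a contribution. The proof combines the safe-action construction of Lattimore (2015) and Marinov & Zimmert (2021) with a soft-covering argument in the style of Han & Verdú (1993).

## 7 Conclusions

The price of searching beyond a random dataset is controlled by the concentration of the data. In the minimax trade-off, $\min\{\log\kappa,m\}$ takes the place of the dimension.

**Scope.** The results are statistical. They assume an exact generative model, linear rewards and Gaussian noise. We do not give an efficient implementation of line 4, and we report no experiments.

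**Open directions.** Theorem 5.3 does not cover budgets below $\sqrt{mT\log(nT)}$. We also do not know whether a variant of posterior sampling attains its trade-off.

## References

Anonymous. Generative bandit optimization via diffusion posterior sampling. Manuscript under review, n.d.

J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. *NeurIPS*, 2009.

A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

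T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.

J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

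E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *Int. Math. Res. Not.*, 2015. arXiv:1402.0209.

*Optimal-Value Estimation in Linear Bandits: Geometry, Randomization, and Adaptivity.* arXiv:2612.11476, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

# Appendix

## A Free and Paid Exploration

### A.1 The cost of missing directions

For $V\succ0$ and a subspace $F\subset\mathbb R^m$, let $\xi$ be the centered Gaussian vector in $F$ with density proportional to $e^{-u^\top Vu/2}$. Put
$$w_F(W;V):=\mathbb E\max_{x\in W}|x^\top\xi|,\qquad w:=w_{\mathbb R^m}.$$
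For every $x$,
$$\operatorname{Var}(x^\top\xi)=\max_{u\in F}\,(2u^\top x-u^\top Vu).\tag{2}$$
Hence decreasing $V$ on $F$, or enlarging $F$, increases the covariance of $\xi$. It therefore increases the expectation of every convex function of $\xi$.

**Lemma A.1** (Completing a design). *Let $W$ be nonempty and compact, $V_0\succ0$, $N>0$, and let $F$ have codimension at most $\ell$. Some allocation $\rho$ on $W$ satisfies*
$$w\big(W;V_0+NM(\rho)\big)\le\tfrac32\,w_F(W;V_0)+\ell/\sqrt N.$$

*Proof.* The matrices $M(\rho)$ form a compact convex set. Choose $\rho$ minimizing the left side, call the minimum $\Phi$, and put $V=V_0+NM(\rho)$. Replacing $W,V_0,F$ by $V^{-1/2}W$, $V^{-1/2}V_0V^{-1/2}$, $V^{1/2}F$ preserves both sides. So assume $V=I$.

Let $h(u)=\max_{x\in W}|x^\top u|$ and $X=\nabla h(G)$. Almost surely $X\in W\cup(-W)$ and $X^\top G=h(G)$. Gaussian integration by parts gives
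$$H:=\mathbb E[XG^\top]=\mathbb E\big[h(G)(GG^\top-I)\big].$$
This is the Hessian at $0$ of the convex function $y\mapsto\mathbb Eh(G+y)$, so $H\succeq0$. Also $\operatorname{tr}H=\Phi$.

Differentiating the Gaussian density shows that, for symmetric $A$,
$$\frac{d}{ds}w(W;I+sA)\Big|_{s=0}=-\tfrac12\operatorname{tr}(AH).$$
Moving $\rho$ towards a point mass cannot decrease the objective. Since $NM(\rho)\preceq I$, it follows that
$$x^\top Hx\le\operatorname{tr}(HM(\rho))\le\Phi/N\quad\text{for all }x\in W.$$
Moreover $\mathbb EXX^\top-H^2=\mathbb E(X-HG)(X-HG)^\top\succeq0$. Therefore
$$\operatorname{tr}H^3\le\mathbb E[X^\top HX]\le\Phi/N.$$

Let $\Pi$ be the orthogonal projection onto $F$. Since $V_0\preceq I$,
$$\operatorname{tr}(\Pi H)=\mathbb E[X^\top\Pi G]\le\mathbb Eh(\Pi G)=w_F(W;I)\le w_F(W;V_0).$$
The remaining trace is at most the sum of the $\ell$ largest eigenvalues of $H$. By Hölder's inequality and the AM–GM inequality,
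$$\operatorname{tr}((I-\Pi)H)\le\ell^{2/3}(\Phi/N)^{1/3}\le\tfrac13\Phi+\tfrac23\,\ell/\sqrt N.$$
Adding the last two displays and rearranging proves the claim. □

### A.2 Screening misses few directions

In this subsection $\kappa<\infty$. Let $\mu$ and $\Sigma$ be the mean and covariance of $U$.

**Lemma A.2** (Few collapsed directions). *Let $Q$ be a probability measure with $Q\le e^aU$. There is a subspace $F$ of codimension at most $a+\log2$ such that*
$$u^\top\operatorname{Cov}(Q)\,u\ge c_0\,u^\top\Sigma u\quad\text{for all }u\in F,\qquad c_0:=(4\pi e^3L^2)^{-1}.$$

*Proof.* After an affine change of coordinates, $U$ is isotropic. Suppose $\operatorname{Cov}(Q)$ has exactly $s\ge1$ eigenvalues below $c_0$, and project onto the span of their eigenvectors. By Markov's inequality, the projection of $Q$ gives mass at least $1/2$ to a ball of radius $\sqrt{2sc_0}$. This ball has volume at most $(4\pi ec_0)^{s/2}$.

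The projection of $U$ is isotropic and log-concave, so Fact 3 gives
$$\tfrac12\le e^aL^s(4\pi ec_0)^{s/2}=e^{a-s}.$$
Thus $s\le a+\log 2$. Take $F$ to be the span of the other eigenvectors. □

For $S\subset K$, put
$$\omega(S):=\mathbb E_G\max_{x\in S}|G^\top\Sigma^{-1/2}(x-\mu)|.$$
We first bound $\omega(K)$, in coordinates where $U$ is isotropic. For $x\in K$, the set $(x+K)/2\subset K$ has $U$-measure $2^{-m}$ and barycenter $x/2$. Jensen's inequality on this set gives $|u^\top x|\le4\|u\|_{(m)}$. By Fact 4,
$$\omega(K)\le4C_1m\log^2(1+m).\tag{3}$$

Write $S_j^*:=\{x\in S_j:r(x)\ge v_j\}$.

**Lemma A.3** (Good libraries). *Let $\beta$ be a sufficiently large absolute integer, and fix $\theta$. With probability at least $1-4J/T$, both statements hold:*

*(a) $\omega(S_j)\le C_2\sqrt{m\ell_j}\log^2(1+m)$ for every $j$.*

*(b) Whenever $\ell_j<m$, there are an allocation $\rho$ on $S_j^*$ and a subspace $F$ of codimension at most $\ell_j$ with $u^\top M(\rho)u\ge\frac{c_0}4u^\top\Sigma u$ for all $u\in F$.*

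*Proof.* If $\ell_j=m$, then (a) follows from (3). So fix $j<J$ with $q:=\ell_j<m$. We exhibit four failure events, each of probability at most $1/T$.

*(a)* Use Minkowski's integral inequality, bound the maximum of $q$-th powers by their sum, and use $P\le\kappa U$. This gives
$$\big(\mathbb E\,\omega(S_j)^q\big)^{1/q}\le(\kappa n_jT^\beta)^{1/q}\,\mathbb E\|G\|_{(q)}\le e^\beta C_1\sqrt{mq}\log^2(1+m).$$
By Markov's inequality, $\omega(S_j)$ exceeds $e$ times this bound with probability at most $e^{-q}\le1/T$.

*(b)* Put $\psi(y)=P(r\ge y)$. For $X\sim P$ we have $\Pr(\psi(r(X))\le\alpha)\le\alpha$. A union bound over $A_j$ gives $\psi(v_j)>1/(n_jT)$, except with probability $1/T$.

Condition on such an $A_j$. Then $Q:=P(\cdot\mid r\ge v_j)$ satisfies $Q\le\kappa n_jT\,U$. Lemma A.2 supplies a subspace $F$ of codimension at most $\ell_j$.

Put $n'=T^{\beta-3}$. The number of the remaining library points with $r\ge v_j$ is binomial with mean at least $4n'$. By Chebyshev's inequality it is at least $2n'$, except with probability $1/n'\le1/T$. Given this event, the first $2n'$ such points are i.i.d. from $Q$. Let $\rho$ be their empirical measure, and group them into pairs $(Y_s,Y_s')$. The matrix
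$$\widehat\Gamma:=\frac1{2n'}\sum_{s=1}^{n'}(Y_s-Y_s')(Y_s-Y_s')^\top$$
has mean $\operatorname{Cov}(Q)$ and satisfies $\widehat\Gamma\preceq2M(\rho)$.

Let $R=\max_{x\in K}|\Sigma^{-1/2}(x-\mu)|$. Then $R\le\sqrt{\pi/2}\,\omega(K)$, so $R^4=O(m^5)=O(T^5)$ by (3). Also
$$\mathbb E\big\|\Sigma^{-1/2}(\widehat\Gamma-\operatorname{Cov}Q)\Sigma^{-1/2}\big\|_F^2\le4R^4/n'.$$
For $\beta$ large, this Frobenius norm is at most $c_0/2$, except with probability $1/T$. In that case $2u^\top M(\rho)u\ge u^\top\widehat\Gamma u\ge\frac{c_0}2u^\top\Sigma u$ on $F$. □

## B Regret Analysis

Assume (i)–(iii) with $C$ sufficiently large, and fix $\theta$. Let $\mathcal E$ be the event of Lemma A.3. If $\kappa=\infty$, every $\ell_j$ equals $m$, and we let $\mathcal E$ be the sure event.

### B.1 The design step is feasible

**Lemma B.1.** *Suppose $\mathcal E$ holds, and phase $k$ starts with leader $i$ and $S_i^*\subset W_i$. Then requirement (1) can be met.*

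*Proof.* Write $N=N_k$. If $\ell_i<m$, take $\rho$ and $F$ from Lemma A.3(b) at level $i$. Otherwise take any allocation $\rho$ on $W_i$, and $F=\{0\}$. Let $V_0$ be $NM(\rho)$ plus the Gram matrix of $Z_\bullet$.

*Free exploration.* We claim that for $j\ge i$,
$$w_F(W_j;V_0)\le C_3\sqrt{m\ell_j/N}\,\log^2(1+m).\tag{4}$$
This is trivial if $F=\{0\}$. Otherwise let $\xi$ be the Gaussian vector defining $w_F(\cdot\,;V_0)$, and let $\bar x$ be the mean of $\rho$. Since $\bar x\in\operatorname{conv}S_j$,
$$\max_{x\in W_j}|x^\top\xi|\le|\bar x^\top\xi|+2\max_{x\in S_j}|(x-\mu)^\top\xi|.$$
By (2) and $\bar x\bar x^\top\preceq M(\rho)$, the first term has mean at most $N^{-1/2}$. By (2) and Lemma A.3(b), $\operatorname{Cov}\xi\preceq4(c_0N\Sigma)^{-1}$. The second term thus has mean at most $4\omega(S_j)/\sqrt{c_0N}$. Lemma A.3(a) now gives (4).

*Paid exploration.* Put $\lambda_{ii}=1$. For every $j\ge\max\{i,1\}$,
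$$\ell_i/\sqrt{\lambda_{ij}}\le b_j/\sqrt{C\log T}.$$
For $i=0$ this is (iii). For $i\ge1$ it follows from $b_{i+1}\ge b_i$ and $b_i^2\ge C^2\Lambda^2m\ell_i\ge C\ell_i^2\log T$.

For these $j$, Lemma A.1, (4) and (ii) give an allocation $\rho_j$ on $W_j$ with
$$w\big(W_j;V_0+\lambda_{ij}NM(\rho_j)\big)\le\Big(\frac{3C_3}{2C}+\frac1{\sqrt C}\Big)\frac{\varepsilon_{j,k}}{\sqrt{\log T}}\le\frac{\varepsilon_{j,k}}{4\sqrt{\log T}}.\tag{5}$$
If $i=0$, also let $\rho_0$ be the allocation on $W_0$ given by Fact 1.

*Rounding.* For $j>i$, let $Z_j$ be a rounding of $\lambda_{ij}N\rho_j$. Let $Z_i$ consist of roundings of $N\rho$ and $N\rho_i$. These have at most $18N+16m\le36N$ points in total, and we pad from $W_i$ to reach $36N$. Then $V\succeq V_0+\lambda_{ij}NM(\rho_j)$ for every $j\ge i$.

*Tails.* Let $j\ge\max\{i,1\}$ and $w_j=w(W_j;V)$. Each $x^\top V^{-1/2}G$ with $x\in W_j$ has standard deviation at most $\sqrt{\pi/2}\,w_j$. By Gaussian concentration, the maximum in (1) is at most
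$$w_j\big(1+\sqrt{2\pi\log T}\big)\le4w_j\sqrt{\log T}$$
with probability at least $1-T^{-2}$. Together with (5), this gives (1).

If $j=i=0$, then $x^\top V^{-1}x\le m/N$ on $W_0$. By (ii), the probability in (1) is at most $2n_0T^\beta e^{-b_0^2/(2m)}\le T^{-2}$. □

### B.2 Invariants

Call a completed phase $k$ *accurate* if $|\hat r-r|\le\varepsilon_{j,k}$ on $W_j$ for all $j\ge i$, before the updates in lines 6 and 7. Extend line 3 to $k=0$. Since $J\le3\log T$, condition (ii) gives $b_0\ge\sqrt{mJ}$, and so $\varepsilon_{j,0}\ge1$.

**Lemma B.2.** *Suppose all phases before $k$ are accurate. At the start of phase $k$, with leader $i$, the following hold for all $j\ge i$:*

1. *$S_j^*\subset W_j$.*
2. *$r\ge v_j-4\varepsilon_{j,k-1}$ on $W_j$.*
3. *$v_j-v_i\le16\varepsilon_{j,k-1}$.*
4. *If $i\ge1$, then $v_i-v_{i-1}\ge6\varepsilon_{i,k-1}$.*

*Proof.* For $k=1$ the claims hold because rewards lie in $[-1,1]$. Assume them for an accurate phase $k$, and write $\varepsilon_j=\varepsilon_{j,k}$.

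By claim 1, $A_j\cap W_j$ contains a maximizer of $r$ on $A_j$, so $|\hat v_j-v_j|\le\varepsilon_j$. A point with $r(x)\ge v_j$ has $\hat r(x)\ge\hat v_j-2\varepsilon_j$ and survives. Every survivor has $r(x)\ge v_j-4\varepsilon_j$. This proves claims 1 and 2 for phase $k+1$.

Let $i'$ be the new leader. Line 7 gives
$$v_{i'}-14\varepsilon_{i'}\ge v_j-16\varepsilon_j\quad\text{for all }j\ge i,$$
which proves claim 3. If $i'>i$, taking $j=i'-1$ and using (i) proves claim 4. If $i'=i$, claim 4 persists because $\varepsilon_{i,k}$ decreases in $k$. □

### B.3 Proof of Theorem 5.1

All played actions lie in $\Omega$, so no penalty is paid. If $T<mJ$, every regret is at most $2T\le2b_0\sqrt T$. Assume $T\ge mJ$.

Given the past, the least-squares error of a phase has law $\mathcal N(0,V^{-1})$. By Lemmas B.1 and B.2, requirement (1) holds as long as $\mathcal E$ holds and all earlier phases were accurate. So $\mathcal E$ holds and all completed phases are accurate, except with probability $4J/T+(J+1)/T$. The exceptional event contributes regret at most $12J\le12b_0\sqrt T$. We work on its complement.

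Consider phase $k$ with leader $i$, and now write $\varepsilon_j=\varepsilon_{j,k-1}$. Split its plays into three groups.

- *Overhead.* This is $Z_\bullet$ and up to $8m$ plays from each $Z_j$, $j>i$, chosen so that at most $9\lambda_{ij}N_k$ plays of $Z_j$ remain. The overhead has regret at most $18mJ$ against any benchmark.
- *Screening.* These are the $36N_k$ plays of $Z_i$. By claim 2, each has regret at most $4\varepsilon_i$ against $v_i$.
- *Probes.* These are the remaining plays. By (i) they number at most $9N_k\sum_{j>i}\lambda_{ij}\le9N_k$.

By claim 2 and $v_j\ge v_i$, the regret of any subset of the probes against $v_i$ is at most
$$36N_k\sum_{j>i}\lambda_{ij}\varepsilon_j=36N_k\varepsilon_i\sum_{j>i}\frac{b_{i+1}}{b_j}\le72N_k\varepsilon_i.$$

Now fix a benchmark level $j$.

*Case $j<i$.* By claim 4, each screening play has regret at most $-2\varepsilon_i$ against $v_j$. Screening thus gains at least $72N_k\varepsilon_i$, which pays for the probes. Screening comes first, so the two groups have nonpositive total regret even if the horizon interrupts the phase.

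*Case $j\ge i$.* By claim 3, screening and probes have total regret against $v_j$ at most
$$144N_k\varepsilon_i+72N_k\varepsilon_i+45N_k\cdot16\varepsilon_j\le936\sqrt2\,b_j\sqrt{N_k}.$$

Every phase that starts has $N_k\le T$, so $\sum_k\sqrt{N_k}\le4\sqrt T$. The number of phases is at most $1+\log_2(T/(mJ))\le2\sqrt{T/(mJ)}$, so the total overhead is at most $36b_0\sqrt T$. Summing, the expected regret against $v_j$ is at most $C'b_j\sqrt T$, uniformly in $\theta$. □

### B.4 Proof of Corollary 5.2

Let $p=\min\{m,\log(\kappa T)\}\ge1$, and let $J\ge1$ be the least integer with $4^Jp\ge m$. Take
$$n_j=\lfloor\exp(4^jp)\rfloor,\qquad b_j=2^{j+1}C\Lambda\sqrt{mp}.$$
Then $\ell_j\le4^{j+1}p$, so $b_j\ge C\Lambda\sqrt{m\ell_j}$ for all $j\ge0$. Also $\log(n_0T)\le2p\log T$. Conditions (i)–(iii) follow.

Since $4^Jp\le4m$, Theorem 5.1 gives the bound on $\mathcal R_\Omega$. Given $n$, take the least $j$ with $n\le n_j$, where $n_J:=\infty$. Then $\mathcal R_n\le C'b_j\sqrt T$, and $4^jp\le\max\{p,4\log n\}\le4\log(\kappa nT)$. □

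## C The Minimax Trade-off

### C.1 A finite set that imitates a Gaussian prior

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^d$. A *quadric* is a set $\{f>0\}$, where $f$ is a polynomial of degree at most two. Quadrics have VC dimension $O(d^2)$.

Put $M=\lceil e^{d/64}\rceil$. By the VC inequality (Vershynin, 2018, Theorem 8.3.23), there are nonzero points $g_1,\dots,g_M$ whose empirical measure differs from $\mathcal N$ by at most $\delta:=C_4d/\sqrt M$ on every quadric. Fix such points.

**Lemma C.1.** *An adaptive experiment observes $y_t=a_t^\top g+\zeta_t$ for $t\le T$, with independent $\zeta_t\sim\mathcal N(0,1)$. Suppose $\sum_t|a_t|^2\le I$ always. Let $\mathbb P_g$ be the law of its transcript $\tau$, including its internal randomness. For every event $\mathcal A$ and $h>0$,*
$$\frac1M\sum_{l=1}^M\mathbb P_{g_l}(\mathcal A)\ge\int\mathbb P_g(\mathcal A)\,d\mathcal N(g)-\frac{I/2+1}{h}-\delta e^h.$$

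*Proof.* Let $\bar{\mathbb P}=\int\mathbb P_g\,d\mathcal N$ and $\varphi(g,\tau)=(d\mathbb P_g/d\bar{\mathbb P})(\tau)$. For fixed $\tau$, the function $\log\varphi$ is a polynomial of degree at most two in $g$. Its superlevel sets are quadrics. Integrating over levels in $[0,e^h]$ gives
$$\frac1M\sum_l\varphi(g_l,\tau)\ge\int\min\{\varphi(g,\tau),e^h\}\,d\mathcal N(g)-\delta e^h.$$
Integrate this over $\mathcal A$ against $\bar{\mathbb P}$. Writing $\Pr$ for the joint law of $g\sim\mathcal N$ and $\tau\sim\mathbb P_g$, we obtain
$$\frac1M\sum_l\mathbb P_{g_l}(\mathcal A)\ge\bar{\mathbb P}(\mathcal A)-\Pr(\log\varphi>h)-\delta e^h.$$

Under $\Pr$, the mean of $\log\varphi$ is the mutual information between $g$ and $\tau$. Given the past, $g$ is Gaussian with covariance at most the identity. By the chain rule this information is at most $\frac12\mathbb E\sum_t\log(1+|a_t|^2)\le I/2$.

The negative part of $\log\varphi$ has mean at most $\sup_{0<s\le1}s\log(1/s)\le1$. Markov's inequality for the positive part finishes the proof. □

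### C.2 Concentrated data force a trade-off

**Proposition C.2.** *There are absolute constants $d_0,c_2$ such that, for $d_0\le d<m$, some $P$ with convex support and $\log\kappa\le2(d+1)\log d$ has the following property. If $n\ge1$ and $\sqrt T\le B\le c_2\min\{T,d\sqrt T\}$, then every policy with $\mathcal R_n\le B$ has*
$$\mathcal R_\Omega\ge c_2\min\{T,d^2T/B\}.$$

*Proof.* **The instance.** Let $\mathcal L=\operatorname{conv}\{\pm g_l/|g_l|\}$. For large $d$ it has nonempty interior, since the complement of a hyperplane is a quadric of full measure. Put
$$\Omega=\Big\{\tfrac12(1-s,\ sv,\ v'):\ s\in[0,1],\ v\in\mathcal L,\ v'\in\mathbb R^{m-d-1},\ |v'|\le1\Big\}.$$
This is the product of a cone and a ball. Let $\eta=d^{-2}$. With probability $1-\eta$, let $P$ be uniform on the part of $\Omega$ where $s\le\eta$, and otherwise uniform on $\Omega$. Then $P$ has support $\Omega$, and $\kappa\le\eta^{-(d+1)}$.

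Put $\Delta=\min\{1/6,\,10^{-6}d^2/B\}$. Write actions as $x=\frac12(x^0,z,v')$, and for $g\in\mathbb R^d$ define
$$r_g(x)=\Delta\big(x^0/2+g^\top z/\sqrt d\big).$$
If $|g|\le\frac54\sqrt d$, the parameter of $r_g$ has norm at most $1/2$.

For $x$ in the unit ball, let $\bar x$ be its nearest point in $\Omega$, and let $s(x)$ be the parameter $s$ of $\bar x$. Put $u(x)=s(x)+2c(x)$. Then $|z|\le\min\{2,u(x)\}$. Hence, for $|g|\le\frac54\sqrt d$,
$$|z|^2\le2u(x),\qquad r_g(x)-c(x)\le r_g(\bar x)-c(x)/2.\tag{6}$$

**A typical $g$ forces the policy to stay near the data.** Call $g$ *typical* if $|g|\le\frac54\sqrt d$ and $\max_{v\in\mathcal L}g^\top v\le\sqrt d/4$. The second condition fails with probability at most $2Me^{-d/32}$. So typical vectors have $\mathcal N$-measure at least $0.9$ for large $d$.

For typical $g$, (6) gives $r_g(x)-c(x)\le\Delta/2-\Delta u(x)/4$. By the symmetry of $\mathcal L$ and $\mathbb E_Ps\le2\eta$,
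$$\mathbb E\max_{\mathcal D_n}r_g\ge\mathbb E\,r_g(X_1)\ge\Delta/2-\Delta\eta.$$
Also $\Delta\eta T\le T/B\le B$. Therefore $\mathcal R_n\le B$ implies $\mathbb E_g\sum_tu(x_t)\le8B/\Delta$.

Put $N=80B/\Delta$ and $\mathcal A=\{\sum_tu(x_t)\le N\}$. Markov's inequality gives $\mathbb P_g(\mathcal A)\ge0.9$ for typical $g$. Hence $\int\mathbb P_g(\mathcal A)\,d\mathcal N\ge0.81$.

**The policy also stays there for some $g_l$.** Stop the policy just before the running sum of $u(x_t)$ would exceed $N$. Then $\mathcal A$ is the event that it is never stopped.

After subtracting the known term $\Delta x_t^0/2$ from each observation, the stopped policy is an experiment as in Lemma C.1. It has $a_t=\Delta z_t/\sqrt d$ before stopping and $a_t=0$ afterwards. The dataset counts as internal randomness. By (6),
$$\sum_t|a_t|^2\le2\Delta^2N/d=160\Delta B/d\le1.6\cdot10^{-4}\,d.$$
Apply Lemma C.1 with $h=d/256$. Its two error terms sum to at most $0.021+256/d+C_4de^{-d/256}$, which is below $0.1$ for large $d$. So the average of $\mathbb P_{g_l}(\mathcal A)$ is at least $0.71$.

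The sets $\{|g|<\frac34\sqrt d\}$ and $\{|g|>\frac54\sqrt d\}$ are quadrics of vanishing measure. For large $d$ they contain at most a tenth of the $g_l$. Thus some $l$ satisfies
$$\tfrac34\sqrt d\le|g_l|\le\tfrac54\sqrt d,\qquad\mathbb P_{g_l}(\mathcal A)\ge0.6.$$

**For this $g_l$, staying is costly.** The optimal value is $r^*=\Delta|g_l|/\sqrt d\ge3\Delta/4$. Also $r_{g_l}(\bar x)\le(1-s(x))\Delta/2+s(x)r^*$. By (6), round $t$ has regret at least $(1-s(x_t))\Delta/4\ge0$.

We have $N=\max\{480B,\ 8\cdot10^7B^2/d^2\}\le T/2$ when $c_2$ is small. On $\mathcal A$, the total regret is therefore at least $\Delta T/8$. Hence $\mathcal R_\Omega\ge0.6\,\Delta T/8$, which proves the claim. □

### C.3 Proof of Theorem 5.3

Write $\bar\ell=\min\{\ell,m\}$ and $p=\log(nT)$.

**Upper bound.** Take $J=1$, $n_0=n$, and
$$b_0=\min\Big\{\frac{B}{C'\sqrt T},\ 2C\Lambda m\Big\},\qquad b_1=4C\Lambda m+\frac{C\ell_0^2\log T}{b_0}.$$
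Conditions (i)–(iii) hold, by the assumption on $B$ and because $p\le2m\log T$. Theorem 5.1 gives $\mathcal R_n\le B$ and $\mathcal R_\Omega=\widetilde O(m\sqrt T+\ell_0^2T/B)$.

Now $\ell_0\le\bar\ell+3\min\{m,p\}$, and
$$\min\{m,p\}^2\,T/B\le m^{3/2}p^{1/2}\,T/B\le m\sqrt T.$$
So $\ell_0$ may be replaced by $\bar\ell$. Finally $\mathcal R_\Omega\le2T$, since all played actions are valid.

**Lower bound.** Uniform data on the unit ball have $\kappa=1$. For $T\ge m^2$, every policy then has $\mathcal R_\Omega\ge m\sqrt T/(16\sqrt3)$ (Lattimore & Szepesvári, 2020, Theorem 24.2).

For the other term, put $d=\lfloor\bar\ell/(4\log m)\rfloor$. If $d<d_0$ or $B>c_2d\sqrt T$, then $\bar\ell^2T/B=\widetilde O(m\sqrt T)$, and the bound for the ball suffices.

Otherwise $d_0\le d<m$, $2(d+1)\log d\le\ell$, and $\sqrt T\le B\le c_2d\sqrt T\le c_2T$. Proposition C.2 gives $\mathcal R^*(\ell,B)\ge c_2\min\{T,d^2T/B\}$, with $d\ge\bar\ell/(8\log m)$. Taking the larger of the two lower bounds completes the proof. □
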